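\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,microtype,booktabs}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tg}{\widetilde\nabla}
\newcommand{\Slide}{\mathrm{Slide}}

\title{Complexity of the Frank-Wolfe Gap for Convex Problems\\
with Inexact Gradients: Infinitely Many Phase Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

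\begin{document}
\maketitle

\begin{abstract}
We study how many inexact gradients are needed to reach an expected Frank-Wolfe (FW) gap $\tau$ for an $L$-smooth convex function on a convex set of diameter $\Delta$ and arbitrary dimension. Gradients are queried at feasible points, and their error varies by at most $\delta$ over the set, as a linear function. Let $\kappa=L\Delta^2/\tau$ and let $m\ge1$ be an integer. For a fixed ratio $m<\tau/\delta<m+1$, a projection-free method uses $\bigO(\kappa^{1/2+1/(2\cdot2^m-2)})$ gradients, and every randomized method needs $\Omega(\kappa^{1/2+1/(3\cdot2^m-2)})$. The upper exponent is sharp in the limit $\tau/\delta\downarrow m$. Thus the optimal exponent jumps at every integer ratio $\tau/\delta\ge2$, and no fixed ratio allows the accelerated rate $\sqrt\kappa$ that is available for function values. We also give upper bounds for weakly convex objectives and for bilevel problems with inexact hypergradients.
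\end{abstract}

\section{Introduction}

In hyperparameter optimization, data distillation and other bilevel problems, the objective depends on the solution of an inner problem that can only be approximated. The resulting gradients carry a systematic error, which averaging does not remove. A standard formulation is
\begin{equation}\label{eq:bilevel}
\min_{x\in C}\ f(x)\coloneqq E(w(x),x)\qquad\text{s.t.}\quad w(x)=\Phi(w(x),x),
\end{equation}
where $C\subset\R^d$ is convex and compact and $\Phi(\cdot,x)$ is a contraction. Projection-free methods measure stationarity by the \emph{FW gap}
\[
g(x)=\max_{y\in C}\nabla f(x)^\top(x-y).
\]

\citet{palmieri} show that FW and two of its variants reach $g(x)\le\tau$ in $\bigO(\tau^{-2})$ iterations when the gradient error is a \emph{fixed fraction of the tolerance} $\tau$. This is the order known for exact gradients, so for these methods such an error only affects constants. Since hypergradients are expensive, one would like to know whether the same holds for the methods that use the fewest gradients.

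The question is most basic for convex $f$, where acceleration is possible. Let $\delta$ be the error level (Assumption~\ref{ass:oracle}) and let $\kappa=L\Delta^2/\tau$. For \emph{function values} the answer is positive: $\bigO(\sqrt\kappa)$ gradients give $f(x)-\min_Cf\le\tau$ once $\tau/\delta$ exceeds a constant \citep{daspremont}. We prove that for the FW gap the answer is negative. The ratio $\tau/\delta$ enters the \emph{exponent} of the complexity, and it does so discontinuously:
\begin{center}
\begin{tabular}{lccccc}
\toprule
ratio $\tau/\delta$ & $(1,2)$ & $(2,3)$ & $(3,4)$ & $(4,5)$ & $(m,m+1)$\\
\midrule
exponent of $\kappa$, upper bound & $1$ & $2/3$ & $4/7$ & $8/15$ & $\frac12+\frac1{2\cdot2^m-2}$\\[0.8ex]
exponent of $\kappa$, lower bound & $3/4$ & $3/5$ & $6/11$ & $12/23$ & $\frac12+\frac1{3\cdot2^m-2}$\\
\bottomrule
\end{tabular}
\end{center}
Each lower bound is strictly larger than the upper bound in the next column. Hence an arbitrarily small relative increase of the error, across any integer ratio, makes the problem polynomially harder.

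\paragraph{Contributions.}
Upper bounds below concern the expected gap. They hold deterministically if sufficiently accurate function values are available.
\begin{itemize}
\item \textbf{A multiscale projection-free method.} For convex $f$ and a fixed ratio $\tau/\delta>m$, it uses $\bigO(\kappa^{p_m})$ inexact gradients and $\bigO(\kappa)$ linear minimizations, where $p_m=2^{m-1}/(2^m-1)$ (Theorem~\ref{thm:upper}). For $\mu$-weakly convex $f$ and $\tau/\delta>2$, it replaces $L$ by $\sqrt{L\mu}$ in the leading $\tau^{-2}$ term of the FW bound (Theorem~\ref{thm:weak}).

\item \textbf{Lower bounds for all methods.} Our main result, Theorem~\ref{thm:lower}, gives the second row of the table and shows that $p_m$ is the smallest exponent valid for all ratios above $m$. It holds in high dimension, on the budget polytope of data distillation, for all randomized methods that query feasible points. They may use free projections and function values of any prescribed positive accuracy.

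\item \textbf{Consequences for bilevel optimization.} Under the error condition of \citet{palmieri}, with parameter $\sigma\in(0,1/3)$, the optimal exponent for convex objectives is $\frac12+2^{-\Theta(1/\sigma)}$, and it is never larger than $2/3$ (Remark~\ref{rem:sigma}). Section~\ref{sec:bilevel} bounds the total number of lower-level iterations for \eqref{eq:bilevel}.
\end{itemize}

\section{Related Work}

We first review results on inexact gradients, and then the techniques on which our proofs build.

\paragraph{First-order methods with inexact gradients.}
Our error model is that of \citet{daspremont}, who showed that such errors do not accumulate in the function values of an accelerated method. Under the weaker oracle of \citet{devolder} they do. FW with inexact gradients is analyzed by \citet{jaggi} and \citet{freund} for convex objectives, with complexity of order $\kappa$, and by \citet{venturini}, \citet{hu} and \citet{palmieri} for nonconvex ones. Other projection-free bilevel methods appear in \citet{akhtar} and \citet{abolfazli}. \citet{kerger} transfer function-value guarantees from exact to inexact oracles. Such guarantees do not settle our question, because a gap $\tau$ follows in general only from a suboptimality of order $\tau^2/(L\Delta^2)$.

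On the negative side, \citet{shyam} give lower bounds for nonconvex stochastic problems with biased derivatives. \citet{vasin} show, for a class of gradient methods, that a fixed \emph{relative} error rules out the accelerated rate. In their model the error grows with the gradient and already slows down function values. In ours it is uniformly bounded and function values converge at the accelerated rate. We know of no earlier gradient bound below order $\kappa$, or lower bound above order $\sqrt\kappa$, for the FW gap at a fixed ratio $\tau/\delta$.

\paragraph{Acceleration, stationarity and lower bounds.}
Accelerated rates for stationarity measures have been obtained with exact or unbiased gradients, by regularization \citep{nesterov2012,allenzhu,lanouyang} and by optimized steps \citep{kim}. The factor $\sqrt{L\mu}$ for weakly convex functions with exact gradients appears in \citet{carmon2018}.

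Our inner routine is conditional gradient sliding \citep{lanzhou}, applied on contracted copies of $C$ as in \citet{doikov}. The formula for our scales is the one used for batch sizes in bandit problems \citep{perchet}. The lower bound starts from the maximum of affine functions of \citet{nemirovski}; see also \citet{guzman}. It uses the smoothing of \citet{nesterov2005} and a random embedding in the manner of \citet{carmon2020}. The new ingredient is a convex coupling of several such chains, in which each chain adds about $\delta$ to the gap while all of them share a single error budget $\delta$.

\section{A multiscale Frank-Wolfe algorithm with inexact gradients}\label{sec:upper}

We consider the problem $f^*=\min_{x\in C}f(x)$ under the following two assumptions. Norms are Euclidean unless indicated otherwise. The proofs are collected in Appendix~\ref{app}.

\begin{assumption}\label{ass:basic}
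The set $C\subset\R^d$ is convex and compact, of diameter $\Delta>0$. The gradient of $f\colon\R^d\to\R$ is $L$-Lipschitz, and $f+\frac\mu2\norm{\cdot}^2$ is convex for a known $\mu\in[0,L]$.
\end{assumption}

The convex case is $\mu=0$, while $\mu=L$ is valid for every $L$-smooth function.

\begin{assumption}\label{ass:oracle}
At each $x\in C$ an oracle returns a vector $\tg f(x)$ such that
\[
\bigl|(\tg f(x)-\nabla f(x))^\top(y-z)\bigr|\le\delta\qquad\forall\,y,z\in C .
\]
\end{assumption}

We say that the oracle \emph{has $\eta$-accurate values} if it also returns $\tilde f(x)$ with $|\tilde f(x)-f(x)|\le\eta$. This is assumed only where stated. Calls to the linear minimization oracle (LMO) of $C$ are counted separately.

\subsection{Accelerated steps on contracted sets}

For $x\in C$ and $\gamma>0$, define the contracted set and the \emph{gap at scale $\gamma$} by
\[
C(x,\gamma)=x+\min\{\gamma,1\}(C-x),\qquad
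g_\gamma(x)=\frac1\gamma\Bigl(f(x)-\min_{C(x,\gamma)}f\Bigr).
\]
Thus $g_1(x)=f(x)-f^*$, and $g_\gamma(x)\to g(x)$ as $\gamma\to0$. On $C(x,\gamma)$ the oracle error is at most $\gamma\delta$. Algorithm~\ref{alg:slide} minimizes $f$ over this set up to essentially that error. It uses a slack parameter $\varepsilon>0$.

\begin{algorithm}[ht]
\caption{$\Slide(x,\gamma)$}\label{alg:slide}
\begin{algorithmic}[1]
\STATE Set $y_0=z_0=x$ and $n=\bigl\lceil4\sqrt{\gamma L\Delta^2/\varepsilon}\,\bigr\rceil$
\FOR{$i=1,\dots,n$}
\STATE Set $\theta_i=2/(i+1)$, \ $v_i=(1-\theta_i)y_{i-1}+\theta_iz_{i-1}$, \ $d_i=\tg f(v_i)+\mu(v_i-x)$
\STATE Run FW on $z\mapsto d_i^\top z+\frac{2L}{i}\norm{z-z_{i-1}}^2$ over $C(x,\gamma)$, and stop at a point $z_i$ where the FW gap of this subproblem is at most $2L\gamma^2\Delta^2/(in)$
\STATE Set $y_i=(1-\theta_i)y_{i-1}+\theta_iz_i$
\ENDFOR
\STATE \textbf{Return} $y_n$
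\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:slide}
Let Assumptions~\ref{ass:basic} and~\ref{ass:oracle} hold and let $\mu\gamma\Delta^2\le\varepsilon$. Then $x^+=\Slide(x,\gamma)$ belongs to $C(x,\gamma)$ and
\begin{equation}\label{eq:step}
f(x)-f(x^+)\ge\gamma\bigl(g_\gamma(x)-\delta-\varepsilon\bigr).
\end{equation}
The routine makes $n$ oracle calls and $\bigO(n^2)$ LMO calls.
\end{lemma}

\subsection{The multiscale algorithm}

Algorithm~\ref{alg:multi} passes from a large scale to a small one in $m$ stages. A stage increases the bound on the gap by about $\delta$, however far apart its two scales are. The ratio $\tau/\delta$ therefore limits the number of stages, and we choose the scales to equalize their costs.

\begin{algorithm}[ht]
\caption{Multiscale Frank-Wolfe algorithm}\label{alg:multi}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x\in C$ and scales $\gamma_1\le\dots\le\gamma_{m+1}$ with integer ratios $N_j=\gamma_{j+1}/\gamma_j$
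\FOR{$j=m,m-1,\dots,1$}
\STATE Set $x^0=x$ and $x^{l+1}=\Slide(x^l,\gamma_j)$ for $l=0,\dots,N_j-1$
\STATE Choose $l\in\{0,\dots,N_j-1\}$ either uniformly at random (\emph{random rule}) or so as to minimize $\tilde f(x^l)-\tilde f(x^{l+1})$ (\emph{value rule}), and set $x=x^l$
\ENDFOR
\STATE \textbf{Return} $x_{\rm out}=x$
\end{algorithmic}
\end{algorithm}

For an integer $m\ge1$, a tolerance with $m\delta<\tau\le L\Delta^2$, and a number $P\ge1$, we set
\begin{equation}\label{eq:params}
p_m=\frac1{2-2^{1-m}},\qquad
\varepsilon=\frac{\tau-m\delta}{2m+2},\qquad
\gamma_j(P)=\frac{\varepsilon}{L\Delta^2}\,2^{\lceil(2-2^{2-j})\log_2P\rceil}.
\end{equation}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:basic} and~\ref{ass:oracle} hold with $\mu=0$, let $m\delta<\tau\le L\Delta^2$, and put $R=L\Delta^2(\delta+\varepsilon)/\varepsilon^2$. Run Algorithm~\ref{alg:multi} from $\Slide(x_0,1)$, for any $x_0\in C$, with $\gamma_j=\gamma_j(R^{p_m})$. The whole procedure makes at most
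\[
16\,m\,R^{p_m}\ \text{ oracle calls}\qquad\text{and}\qquad\bigO(mR)\ \text{ LMO calls}.
\]
With the random rule, $\E\,g(x_{\rm out})\le\tau$. With the value rule and $\varepsilon^2/(4L\Delta^2)$-accurate values, $g(x_{\rm out})\le\tau$.
\end{theorem}

For a fixed ratio $\tau/\delta>m$ we have $R=\bigO(\kappa)$. The saving in gradients thus leaves the number of LMO calls at the order of vanilla FW. The same algorithm handles nonconvex objectives.

\begin{theorem}\label{thm:weak}
Let Assumptions~\ref{ass:basic} and~\ref{ass:oracle} hold with $\mu>0$. Let $m\ge2$, $m\delta<\tau\le L\Delta^2$, and $x_0\in C$, and let $F>0$ be an upper bound on $f(x_0)-f^*$. Put $R=2^{\lfloor\log_2(L/\mu)\rfloor}$ and run Algorithm~\ref{alg:multi} from $x_0$, with $\gamma_j=\gamma_j(R^{p_{m-1}})$ for $j\le m$ and $N_m=\lceil F/(\varepsilon\gamma_m)\rceil$. The output satisfies the two guarantees of Theorem~\ref{thm:upper}. The number of oracle calls is at most
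\[
\frac{10\sqrt{L\mu}\,\Delta^2F}{\varepsilon^2}+16\,m\Bigl(\frac L\mu\Bigr)^{p_{m-1}},
\]
and the number of LMO calls is $\bigO(L\Delta^2F/\varepsilon^2+mL/\mu)$.
\end{theorem}

\section{Lower bounds and phase transitions}\label{sec:lower}

We now show that the loss of $\delta$ per stage belongs to the problem itself. A \emph{method} knows $C$ and all numerical parameters. It queries the oracle at points of $C$, adaptively and possibly at random, and outputs a point $x_{\rm out}\in C$. Its other computations are unrestricted.

For integers $m,S\ge1$, let
\begin{equation}\label{eq:beta}
\beta=2^{1-m}\Bigl(1-\frac1{2^{S+1}-1}\Bigr),\qquad p_{m,S}=\frac1{2-\beta}.
\end{equation}
Then $p_{m,1}=\frac12+\frac1{3\cdot2^m-2}$, and $p_{m,S}$ increases to $p_m=\frac12+\frac1{2\cdot2^m-2}$ as $S\to\infty$.

\begin{theorem}\label{thm:lower}
Let $L,\Delta,\delta,\tau>0$ and let $m,S\ge1$ be integers. Suppose that
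\[
\xi\coloneqq\Bigl(m+\frac1S\Bigr)\delta-\tau>0,\qquad
Z\coloneqq\frac{\xi\,L\Delta^2}{10^4(m+S)^5\delta^2}\ge(64S)^{2^{m+1}}.
\]
For all $\eta>0$ and $\rho\in(0,1)$, there are integers $d,B$ and a multiple $C$ of the budget polytope
$\{x\in[0,1]^d:\mathbf 1^\top x=B\}$, of diameter $\Delta$, with the following property. For every method making at most $\frac12Z^{p_{m,S}}$ oracle calls, there are a convex $f$ with $L$-Lipschitz gradient and an oracle satisfying Assumption~\ref{ass:oracle}, with $\eta$-accurate values, such that
\[
g(x_{\rm out})\ge\tau+\xi/3\qquad\text{with probability at least }1-\rho .
\]
The oracle is a fixed deterministic function of the query point.
\end{theorem}

\begin{remark}
The idea is easiest to see for $S=1$. The function contains $m$ chains of affine pieces, and each query uncovers at most one new piece per chain. Consecutive pieces share an extra linear term, which adds about $\delta$ to the gap. Discovering this term would let a method skip ahead, so the oracle hides it on the newest block of pieces. The error spent on hiding is proportional to the weight of that block in the gradient.

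The chains are coupled so that chain $j+1$ is active only to the extent that the weights of chain $j$ are spread out. As a result, the errors spent on the different chains telescope to at most $\delta$. Concentrated weights, however, produce a large gap by themselves. A point with a small gap must therefore spread its weights, which activates all $m$ chains and one last hidden linear term. The gap is then close to $(m+1)\delta$ or larger.
\end{remark}

For $K>1$, let $\mathcal N_K(\kappa)$ be the least number of gradient calls with which methods can guarantee $\E\,g(x_{\rm out})\le\tau$ on all convex instances, of any dimension, that satisfy Assumptions~\ref{ass:basic} and~\ref{ass:oracle} with $\tau/\delta=K$ and $L\Delta^2/\tau=\kappa$. Let $\underline p(K)$ and $\overline p(K)$ be the lower and upper limits of $\log\mathcal N_K(\kappa)/\log\kappa$ as $\kappa\to\infty$.

\begin{corollary}\label{cor:stairs}
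For every integer $m\ge1$ and every $K\in(m,m+1)$,
\[
\frac12+\frac1{3\cdot2^m-2}\ \le\ \underline p(K)\ \le\ \overline p(K)\ \le\ \frac12+\frac1{2\cdot2^m-2}.
\]
Both $\underline p(K)$ and $\overline p(K)$ tend to $p_m=2^{m-1}/(2^m-1)$ as $K\downarrow m$, and both are discontinuous at every integer $K\ge2$.
\end{corollary}

In particular, the exponent $1$ of vanilla FW is optimal in the limit $\tau\downarrow\delta$. Since both theorems are explicit in $m$, they also tell us how fast the ratio must grow for acceleration to return.

\begin{corollary}\label{cor:loglog}
Let $\kappa\to\infty$. If $K\ge\log_2\log_2\kappa+2$, then $\mathcal N_K(\kappa)\le\sqrt\kappa\,(\log\log\kappa)^{\bigO(1)}$. If $1<K\le(1-c)\log_2\log_2\kappa$ for a fixed $c\in(0,1)$, then $\mathcal N_K(\kappa)\ge\sqrt\kappa\,\exp\bigl(\Omega((\log\kappa)^c)\bigr)$.
\end{corollary}

\begin{remark}\label{rem:sigma}
\citet{palmieri} assume that, for some $\sigma<1/3$,
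\[
\bigl|(\nabla f(\bar x)-\tg f(\bar x))^\top(x-\bar x)\bigr|\le\frac{\sigma}{1+\sigma}\,\tau\qquad\forall\,x,\bar x\in C .
\]
Let $\sigma>0$. By the triangle inequality, this condition implies Assumption~\ref{ass:oracle} with $\tau/\delta=(1+\sigma)/(2\sigma)>2$. Theorems~\ref{thm:upper} and~\ref{thm:weak} thus always apply with $m=2$, which gives $\bigO(\tau^{-2/3})$ gradients for convex $f$. Conversely, Assumption~\ref{ass:oracle} with $\tau/\delta=1+1/\sigma$ implies their condition. So the optimal exponent for reaching gap $\tau$ on convex problems in their model is $\frac12+2^{-\Theta(1/\sigma)}$, and it exceeds $\frac12$ for every $\sigma>0$.
\end{remark}

\section{Convergence Result for the Bilevel Problem}\label{sec:bilevel}

Consider \eqref{eq:bilevel} under the hypotheses of \citet{grazzi}: the maps $\Phi(\cdot,x)$ are contractions with a common constant $q<1$, and $\Phi$, $E$ and their derivatives are Lipschitz. Approximate implicit differentiation, with $t$ iterations on the lower-level problem and $t$ on the linear system, gives
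\[
\norm{\tg f(x)-\nabla f(x)}\le M\,\frac{3-2q}{1-q}\,q^t\qquad\forall\,x\in C,
\]
where $M$ does not depend on $x$ or $t$ \citep[Section~4]{palmieri}. Fix $m\ge2$ and take
\[
t=\max\left\{1,\ \left\lceil\log_q\left(\frac{\tau}{(m+1)\Delta M}\cdot\frac{1-q}{3-2q}\right)\right\rceil\right\}.
\]
Then Assumption~\ref{ass:oracle} holds with $\delta=\tau/(m+1)$. If $f$ satisfies Assumption~\ref{ass:basic} and $\tau\le L\Delta^2$, Algorithm~\ref{alg:multi} with the random rule reaches an expected gap $\tau$ with a total number of inner iterations bounded by
\[
2t\times
\begin{cases}
\bigO\bigl((L\Delta^2/\tau)^{p_m}\bigr)&\text{if }\mu=0,\\[0.6ex]
\bigO\bigl(\sqrt{L\mu}\,\Delta^2F\,\tau^{-2}+(L/\mu)^{p_{m-1}}\bigr)&\text{if }\mu>0,
\end{cases}
\]
with constants depending only on $m$. For convex $f$ this is $\bigO(\tau^{-p_m}\log(\tau^{-1}))$. Doubling $m$ costs at most $\lceil\log_q\frac12\rceil$ further iterations of each inner solver, and it squares the excess $p_m-\frac12$ up to a constant factor.

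Theorem~\ref{thm:lower} limits every analysis that uses the inner solver only through Assumption~\ref{ass:oracle}, or through the condition in Remark~\ref{rem:sigma}. It does not cover methods that exploit the structure of $\Phi$, or the stronger Euclidean error bound displayed above.

\section{Conclusions and future directions}

For smooth convex problems in high dimension, a gradient error proportional to the tolerance is harmless for function values but has a polynomial cost for the FW gap. The excess of the optimal exponent over $\frac12$ is of order $2^{-\tau/\delta}$. The exponent jumps at every integer ratio $m\ge2$, and its right limit there is $2^{m-1}/(2^m-1)$.

We have not determined the exact exponent between consecutive integers. Our lower bound also uses errors whose Euclidean norm is much larger than $\delta/\Delta$. It remains open whether a fixed ratio allows $\bigO(\sqrt\kappa)$ gradients when $\norm{\tg f-\nabla f}\le\delta/\Delta$.

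\appendix
\section{Proofs of the Theoretical Results}\label{app}

\subsection{Upper bounds}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:slide}}]
The function $\varphi=f+\frac\mu2\norm{\cdot-x}^2$ is convex with $2L$-Lipschitz gradient. All the points $v_i,y_i,z_i$ lie in $C(x,\gamma)\subset C$, a set of diameter at most $\gamma\Delta$. Let $u$ minimize $f$ over this set. Assumption~\ref{ass:oracle} and the stopping test for $z_i$ give
\begin{align*}
\nabla\varphi(v_i)^\top(z_i-u)
&\le\gamma\delta+\frac{2L\gamma^2\Delta^2}{in}-\frac{4L}{i}(z_i-z_{i-1})^\top(z_i-u)\\
&=\gamma\delta+\frac{2L\gamma^2\Delta^2}{in}
+\frac{2L}{i}\bigl(\norm{z_{i-1}-u}^2-\norm{z_i-u}^2-\norm{z_i-z_{i-1}}^2\bigr).
\end{align*}
Since $y_i-v_i=\theta_i(z_i-z_{i-1})$, the descent lemma and convexity give
\[
\varphi(y_i)\le(1-\theta_i)\varphi(y_{i-1})
+\theta_i\bigl(\varphi(u)+\nabla\varphi(v_i)^\top(z_i-u)\bigr)+L\theta_i^2\norm{z_i-z_{i-1}}^2 .
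\]
We combine the two inequalities and use $L\theta_i\le2L/i$. With $e_i=\frac{i(i+1)}2(\varphi(y_i)-\varphi(u))$, this yields
\[
e_i\le e_{i-1}+i\gamma\delta+\frac{2L\gamma^2\Delta^2}{n}
+2L\bigl(\norm{z_{i-1}-u}^2-\norm{z_i-u}^2\bigr).
\]
Summing over $i$, we obtain $\varphi(y_n)-\varphi(u)\le\gamma\delta+8L\gamma^2\Delta^2/n^2\le\gamma(\delta+\varepsilon/2)$. Moreover, $f(y_n)\le\varphi(y_n)$ and $\varphi(u)\le f(u)+\mu\gamma^2\Delta^2/2\le f(u)+\gamma\varepsilon/2$. This proves \eqref{eq:step}.

By \citet[Theorem~2]{jaggi}, $k\ge2$ steps of FW on a convex function with $L'$-Lipschitz gradient, over a set of diameter $D$, produce an iterate with gap at most $\frac{27}{4}L'D^2/(k+2)$. Here $L'=4L/i$ and $D\le\gamma\Delta$, so $14n$ steps suffice for each subproblem. A linear minimization over $C(x,\gamma)$ costs one LMO call on $C$.
\end{proof}

\begin{lemma}\label{lem:multi}
Let Assumptions~\ref{ass:basic} and~\ref{ass:oracle} hold, with $m\delta<\tau\le L\Delta^2$ and $\varepsilon$ as in \eqref{eq:params}. Suppose that $\gamma_1=\varepsilon/(L\Delta^2)$, that $\mu\gamma_m\Delta^2\le\varepsilon$, and that the input of Algorithm~\ref{alg:multi} satisfies $g_{\gamma_{m+1}}(x)\le\varepsilon$. Then its output satisfies the two guarantees of Theorem~\ref{thm:upper}.
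\end{lemma}

\begin{proof}
If $y\in C(x,\gamma)$, then $C(y,\gamma')\subset C(x,\gamma+\gamma')$. This is trivial when $\gamma+\gamma'\ge1$. Otherwise it follows from convexity of $C$ and $1-(1-\gamma)(1-\gamma')\le\gamma+\gamma'$. Hence $x^{N_j}\in C(x^0,\gamma_{j+1})$ in stage $j$, and
\begin{equation}\label{eq:avg}
\frac1{N_j}\sum_{l=0}^{N_j-1}\frac{f(x^l)-f(x^{l+1})}{\gamma_j}
=\frac{f(x^0)-f(x^{N_j})}{\gamma_{j+1}}\le g_{\gamma_{j+1}}(x^0).
\end{equation}
Under the random rule, the selected term of this average has conditional expectation equal to the average. Under the value rule, with accuracy $\eta=\varepsilon\gamma_1/4$, it exceeds the average by at most $4\eta/\gamma_j\le\varepsilon$. By \eqref{eq:step} and \eqref{eq:avg}, the selected point satisfies
\[
g_{\gamma_j}(x^l)\le g_{\gamma_{j+1}}(x^0)+\delta+2\varepsilon,
\]
in conditional expectation in the first case and deterministically in the second.

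Finally, $\gamma_1\le1$, and the descent lemma along the FW direction gives $g\le g_{\gamma_1}+\gamma_1L\Delta^2/2=g_{\gamma_1}+\varepsilon/2$ on $C$. The resulting bound is $\varepsilon+m(\delta+2\varepsilon)+\varepsilon/2\le\tau$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
Let $P=R^{p_m}$ and $\Gamma_j=\gamma_j/\gamma_1$. The $\Gamma_j$ are nondecreasing powers of two, so the $N_j$ are integers, and
\[
P^{2-2^{2-j}}\le\Gamma_j\le2P^{2-2^{2-j}}.
\]
In particular $R\le\Gamma_{m+1}\le2R$, so $\gamma_{m+1}\ge(\delta+\varepsilon)/\varepsilon$. By Lemma~\ref{lem:slide}, the starting point $x$ satisfies $f(x)-f^*\le\delta+\varepsilon$. Thus $g_{\gamma_{m+1}}(x)\le\varepsilon$ and Lemma~\ref{lem:multi} applies.

A step at scale $\gamma_j$ uses $\lceil4\sqrt{\Gamma_j}\rceil\le5\sqrt{\Gamma_j}$ gradients. Stage $j$ therefore uses at most
\begin{equation}\label{eq:stagecost}
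\frac{5\,\Gamma_{j+1}}{\sqrt{\Gamma_j}}\le\frac{10\,P^{2-2^{1-j}}}{P^{1-2^{1-j}}}=10P
\end{equation}
gradients and $\bigO(\Gamma_{j+1})=\bigO(R)$ LMO calls. The value rule needs one more call per stage, at $x^{N_j}$, because the first query of $\Slide(x^l,\gamma_j)$ is at $x^l$. The initial step uses at most $5\sqrt R\le5P$ gradients and $\bigO(R)$ LMO calls. The total number of oracle calls is at most $10mP+m+5P\le16mP$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:weak}}]
Here $\gamma_m=R\gamma_1$, so $\varepsilon/2\le\mu\gamma_m\Delta^2\le\varepsilon$. Also $g_{\gamma_{m+1}}(x_0)\le F/(N_m\gamma_m)\le\varepsilon$, so Lemma~\ref{lem:multi} applies. Stage $m$ has $N_m\le1+2\mu\Delta^2F/\varepsilon^2$ steps, each with at most $5\sqrt{L/\mu}$ gradients and $\bigO(L/\mu)$ LMO calls. By \eqref{eq:stagecost}, every other stage uses at most $10(L/\mu)^{p_{m-1}}$ gradients and $\bigO(L/\mu)$ LMO calls. Adding these costs and the $m$ extra calls of the value rule gives the claim.
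\end{proof}

\subsection{The hard function}

We work under the hypotheses of Theorem~\ref{thm:lower}, with $\beta$ as in \eqref{eq:beta}.

\paragraph{Parameters.}
Let $N$ be the largest power of two not exceeding $Z^{p_{m,S}}$. Let $r$ be the largest power of two not exceeding $N^\beta$, and let $b$ be the power of two in $[16S,32S)$. Since $\beta\le1$ and $\beta p_{m,S}\ge2^{-m-1}$, we have $N^\beta\ge\frac12Z^{2^{-m-1}}\ge32S$. Hence $r\ge b$. Put
\[
k_j=bN\,r^{-2^{j-1}},\qquad j=1,\dots,m .
\]
These are powers of two, and they satisfy
\begin{equation}\label{eq:k}
k_1\le N,\qquad k_{j+1}\le k_j/2,\qquad k_j^2=bNk_{j+1},\qquad k_m\ge bN^{1/(2^{S+1}-1)}.
\end{equation}
Let $S_j=1$ for $j<m$ and $S_m=S$. Define block lengths by
\[
T_{j,0}=1,\qquad T_{j,s+1}=\min\{N,\,k_jT_{j,s}^2\},
\qquad\text{that is,}\qquad T_{j,s}=\min\{N,\,k_j^{2^s-1}\}.
\]
Each $T_{j,s}$ divides $T_{j,s+1}$ and $N$, and $T_{j,1}=k_j$. By \eqref{eq:k}, $T_{j,S_j+1}=N$ for every $j$. Finally, set
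\[
B=10(m+S)N,\qquad h=\frac{20(m+S)m^2\delta^2}{L\Delta^2},\qquad
\delta_0=\frac{\tau+2\xi/3}{m+1/S}<\delta .
\]
For $d\ge2B$, the set $C=\{x\in[0,1]^d:\mathbf 1^\top x=B\}$ has diameter $\sqrt{2B}$. We construct the instance on this set and rescale at the end.

\paragraph{Cells.}
For $1\le j\le m$ and $0\le s\le S_j$, partition $\{1,\dots,N\}$ into consecutive blocks of length $T_{j,s}$, and let $I_{j,s}(i)$ be the block containing $i$. A \emph{cell} is either a triple $(j,s,I)$, where $I$ is a block of this partition, or the extra symbol $\star$.

We use a dual variable $\lambda=(\lambda_1,\dots,\lambda_m,\lambda_{m+1})$, where $\lambda_j\in\R^N$ for $j\le m$ and $\lambda_{m+1}\in\R$. We write $|\lambda_j|$ for the sum of the entries of $\lambda_j$. Each cell $G$ carries the following data.
\begin{center}
\begin{tabular}{lccccc}
\toprule
cell $G$ & mass $\lambda(G)$ & weight $\alpha_G$ & size $n_G$ & penalty $\pi_G$ & rank\\
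\midrule
$(j,0,\{i\})$ & $\lambda_{j,i}$ & $m$ & $N/k_j$ & $k_j$ & $i$\\
$(j,s,I)$, $s\ge1$ & $\sum_{i\in I}\lambda_{j,i}$ & $1/S_j$ & $NT_{j,s}/T_{j,s+1}$ & $k_jT_{j,s}$ & $\max I$\\
$\star$ & $\lambda_{m+1}$ & $1$ & $N$ & $1$ & $N+1$\\
\bottomrule
\end{tabular}
\end{center}
Apart from the weight, the first row is the case $s=0$ of the second. Every cell satisfies $n_G\pi_G\ge N$.

Let $D=\sum_Gn_G$, a number that does not depend on $d$, and let $d>D$. A \emph{placement} assigns to each cell $G$ a set of $n_G$ coordinates of $\R^d$, with disjoint sets for distinct cells. Given a placement, $x(G)$ denotes the mean of $x$ over the coordinates of $G$.

\paragraph{The function.}
Let $\chi(u)=\min\{1,\max\{0,u-1\}\}$. For $1\le t,i\le N$, put
\[
w_{j,t}(i)=\frac1{S_j}\sum_{s=1}^{S_j}\chi\Bigl(\frac{|i-t|}{T_{j,s}}\Bigr).
\]
This function of $i$ takes values in $[0,1]$ and is $(1/k_j)$-Lipschitz. Let $\Lambda$ be the polytope of all $\lambda\ge0$ such that
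\begin{equation}\label{eq:coupling}
|\lambda_1|\le1,\qquad
|\lambda_{j+1}|\le\sum_{i=1}^Nw_{j,t}(i)\,\lambda_{j,i}\quad(1\le j\le m,\ 1\le t\le N).
\end{equation}
On $\Lambda$ we have $1\ge|\lambda_1|\ge\dots\ge|\lambda_{m+1}|$. Define the offsets
\[
c_{j,i}=hk_j\Bigl((2S+5)N-2i-\sum_{s=0}^{S_j}\max I_{j,s}(i)\Bigr).
\]
The hard function is $f(x)=\max_{\lambda\in\Lambda}\Psi(x,\lambda)$, for $x\in\R^d$, where
\[
\Psi(x,\lambda)=\sum_{j=1}^m\sum_{i=1}^Nc_{j,i}\lambda_{j,i}+2h\lambda_{m+1}
-\delta_0\sum_G\alpha_G\,\lambda(G)\,x(G)-\frac h2\sum_G\pi_G\,\lambda(G)^2 .
\]
We call the first two terms the \emph{reward}. The cells with $s=0$ and the cell $\star$ make $\Psi$ strictly concave in $\lambda$. The maximizer $\lambda(x)$ is therefore unique, $f$ is convex and differentiable, and
\begin{equation}\label{eq:grad}
-\nabla f(x)^\top y=\delta_0\sum_G\alpha_G\,\lambda(G)\,y(G)\qquad\text{for all }y\in\R^d,\ \text{with }\lambda=\lambda(x).
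\end{equation}

For $1\le j\le m+1$, let $H_j=2h+(2S+5)Nh\sum_{l=j}^mk_l$. On $\Lambda$, the reward contributed by $\lambda_j,\dots,\lambda_{m+1}$ is at most $|\lambda_j|H_j$. By \eqref{eq:k}, $H_j\le(4S+12)Nhk_j\le bNhk_j$ for $j\le m$. Together with $H_{m+1}=2h$, this gives
\begin{equation}\label{eq:Hj}
H_{j+1}\le hk_j^2\qquad(1\le j\le m).
\end{equation}
Using $r>N^\beta/2$, $N^{2-\beta}\le Z$, $b<32S$ and $16m^2S^2\le(m+S)^4$, we also get
\begin{equation}\label{eq:H1}
H_1\le\frac{b^2N^2h}{r}\le2048\,S^2Zh=\frac{4.096\,m^2S^2}{(m+S)^4}\,\xi\le\frac\xi3 .
\end{equation}

\begin{lemma}[Smoothness]\label{lem:smooth}
The gradient of $f$ is Lipschitz with constant $L_0=m^2\delta^2/(Nh)=L\Delta^2/(2B)$.
\end{lemma}

\begin{proof}
Let $x,x'\in\R^d$, $u=\lambda(x)-\lambda(x')$, and $Q=h\sum_G\pi_Gu(G)^2$. By \eqref{eq:grad}, $\alpha_G\le m$ and $n_G\pi_G\ge N$,
\[
\norm{\nabla f(x)-\nabla f(x')}^2=\sum_G\frac{\delta_0^2\alpha_G^2u(G)^2}{n_G}\le L_0Q .
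\]
Adding the first-order optimality conditions of $\lambda(x)$ and $\lambda(x')$ gives $Q\le(\nabla f(x)-\nabla f(x'))^\top(x-x')$. The Cauchy--Schwarz inequality concludes the proof.
\end{proof}

The next lemma shows that the part of the gradient that must be hidden has total size at most $\delta_0$, for any number of chains.

\begin{lemma}[One error budget suffices]\label{lem:chain}
Let $1\le t\le N$, and let $x\ge0$ vanish on all cells of rank at least $t$. Then the restriction of $\nabla f(x)$ to the cells of rank larger than $t$ has $\ell_1$ norm at most $\delta_0$.
\end{lemma}

\begin{proof}
Let $\lambda=\lambda(x)$. We first show that $\lambda_{j,i}=0$ whenever $j\le m$ and $i>t$. Suppose not, and move a small amount $\theta>0$ from $\lambda_{j,i}$ to $\lambda_{j,t}$.

All cells whose mass changes have rank at least $t$, so the term of $\Psi$ involving $x$ is unchanged. The reward increases by
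\[
\theta hk_j\Bigl(2(i-t)+\sum_{s=0}^{S_j}\bigl(\max I_{j,s}(i)-\max I_{j,s}(t)\bigr)\Bigr).
\]
If $I_{j,s}(i)=I_{j,s}(t)$, the penalty terms with indices $j,s$ do not change. Otherwise they increase by at most $\theta hk_jT_{j,s}+\bigO(\theta^2)$, while $\max I_{j,s}(i)-\max I_{j,s}(t)\ge T_{j,s}$. So $\Psi$ increases by at least $2\theta hk_j(i-t)-\bigO(\theta^2)$.

The move preserves $|\lambda_j|$, and it lowers each bound on $|\lambda_{j+1}|$ in \eqref{eq:coupling} by at most $\theta(i-t)/k_j$. If $|\lambda_{j+1}|=0$, the new point is feasible. Otherwise, multiply $\lambda_{j+1},\dots,\lambda_{m+1}$ by the common factor
\[
1-\frac{\theta(i-t)}{k_j|\lambda_{j+1}|}\in(0,1).
\]
This restores feasibility, because the constraints among these variables are homogeneous. It does not increase the penalty, and since $x\ge0$ it does not increase $\sum_G\alpha_G\lambda(G)x(G)$. By \eqref{eq:Hj}, it lowers the reward by at most $\theta(i-t)H_{j+1}/k_j\le\theta hk_j(i-t)$. In both cases $\Psi$ strictly increases for small $\theta$, a contradiction.

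Consequently, a cell of rank larger than $t$ with positive mass is either $\star$ or of the form $G_{j,s}=(j,s,I_{j,s}(t))$ with $s\ge1$. For $i\in I_{j,s}(t)$ we have $\chi(|i-t|/T_{j,s})=0$. Hence, by \eqref{eq:coupling},
\[
\frac1{S_j}\sum_{s=1}^{S_j}\lambda(G_{j,s})\le\sum_{i=1}^N\bigl(1-w_{j,t}(i)\bigr)\lambda_{j,i}\le|\lambda_j|-|\lambda_{j+1}| .
\]
By \eqref{eq:grad}, the $\ell_1$ norm in question is at most
\[
\delta_0\Bigl(\lambda_{m+1}+\sum_{j=1}^m\bigl(|\lambda_j|-|\lambda_{j+1}|\bigr)\Bigr)=\delta_0|\lambda_1|\le\delta_0 .\qedhere
\]
\end{proof}

In contrast, the contributions of the chains to the gap add up.

\begin{lemma}[The gap is large]\label{lem:gap}
Let $0<\zeta<h/((m+1)\delta)$. If $x\in C$ and $x(G)\le\zeta$ for all cells of rank at least $N$, then $g(x)\ge\tau+\xi/3$.
\end{lemma}

\begin{proof}
Let $\lambda=\lambda(x)$. For $j\le m$,
\[
\frac{\partial\Psi}{\partial\lambda_{j,N}}\ge c_{j,N}-(S+1)hk_jN-(m+1)\delta\zeta\ge hk_jN-(m+1)\delta\zeta>0 .
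\]
Likewise $\partial\Psi/\partial\lambda_{m+1}\ge h-\delta\zeta>0$. Increasing $\lambda_{j,N}$ only relaxes the bounds on $|\lambda_{j+1}|$. By optimality, therefore, $|\lambda_1|=1$, and for each $j\le m$ the bound on $|\lambda_{j+1}|$ in \eqref{eq:coupling} is attained at some $t=t_j$.

For $1\le s\le S_j+1$, define a window and its mass by
\[
W_{j,s}=\{i\in\{1,\dots,N\}:|i-t_j|<2T_{j,s}\},\qquad a_{j,s}=\sum_{i\in W_{j,s}}\lambda_{j,i}.
\]
Since $\chi=1$ on $[2,\infty)$ and $T_{j,S_j+1}=N$,
\begin{equation}\label{eq:deficit}
|\lambda_j|-|\lambda_{j+1}|\le\frac1{S_j}\sum_{s=1}^{S_j}a_{j,s},\qquad a_{j,S_j+1}=|\lambda_j| .
\end{equation}

Select the cell $\star$ and every cell $(j,s,I)$ for which $I$ meets $W_{j,s+1}$. This window meets at most five blocks of length $T_{j,s+1}$. For each of the $2m+S-1$ pairs $(j,s)$ we thus select at most $5T_{j,s+1}/T_{j,s}$ cells, with at most $5N$ coordinates in all. The selected cells have at most $B$ coordinates in total, so some $y\in C$ equals $1$ on all of them. By \eqref{eq:grad},
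\[
-\frac{\nabla f(x)^\top y}{\delta_0}\ge\lambda_{m+1}+\sum_{j=1}^mA_j,
\qquad A_j\coloneqq m\,a_{j,1}+\frac1{S_j}\sum_{s=1}^{S_j}a_{j,s+1}.
\]
For $j<m$, \eqref{eq:deficit} gives $A_j\ge m(|\lambda_j|-|\lambda_{j+1}|)+|\lambda_j|$. For $j=m$, it gives
\[
A_m\ge\frac1S\sum_{s=1}^{S+1}a_{m,s}\ge|\lambda_m|-\lambda_{m+1}+\frac{|\lambda_m|}S .
\]
Summing, and using $|\lambda_1|=1$ and $|\lambda_j|\ge|\lambda_m|$, we find
\begin{align*}
-\frac{\nabla f(x)^\top y}{\delta_0}
&\ge m\bigl(1-|\lambda_m|\bigr)+\sum_{j=1}^m|\lambda_j|+\frac{|\lambda_m|}S\\
&\ge1+m\bigl(1-|\lambda_m|\bigr)+\Bigl(m-1+\frac1S\Bigr)|\lambda_m|\ \ge\ m+\frac1S .
\end{align*}

On the other hand, $0\in\Lambda$ implies $\Psi(x,\lambda)\ge0$. By \eqref{eq:grad}, $-\nabla f(x)^\top x$ is then at most the reward, and so at most $H_1$. With \eqref{eq:H1},
\[
g(x)\ge\nabla f(x)^\top(x-y)\ge\Bigl(m+\frac1S\Bigr)\delta_0-H_1\ge\tau+\frac\xi3 .\qedhere
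\]
\end{proof}

\subsection{Lower bounds}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
\emph{The oracle.} Fix $\zeta>0$ as in Lemma~\ref{lem:gap}, and so small that
\[
L_0D\zeta\sqrt{2B}\le\delta-\delta_0,\qquad(m^2+m+1)\delta\zeta\le\eta .
\]
This choice depends neither on $d$ nor on the placement. For $x\in C$, let $t(x)$ be the least integer $t\ge1$ such that $x(G)\le\zeta$ for all cells of rank at least $t$.

If $t(x)>N$, the oracle answers exactly. Otherwise, let $\bar x$ be obtained from $x$ by setting to zero the coordinates of all cells of rank at least $t(x)$. The oracle returns $\tilde f(x)=f(\bar x)$, together with the vector $\tg f(x)$ obtained from $\nabla f(\bar x)$ by setting to zero the coordinates of all cells of rank larger than $t(x)$.

We have $\norm{x-\bar x}\le\norm{x-\bar x}_1\le D\zeta$, and $\norm{y-z}_\infty\le1$ for $y,z\in C$. Lemma~\ref{lem:chain} applied to $\bar x$, together with Lemma~\ref{lem:smooth}, gives
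\[
\bigl|(\tg f(x)-\nabla f(x))^\top(y-z)\bigr|\le\delta_0+L_0D\zeta\sqrt{2B}\le\delta .
\]
Since $\sum_G\alpha_G\lambda(G)\le m^2+m+1$ on $\Lambda$, we also have $|\tilde f(x)-f(x)|\le\eta$. So the oracle is admissible. When $t(x)\le N$, its answer is determined by $x$, $t(x)$, and the positions of the cells of rank at most $t(x)$.

\emph{Random placement.} Draw the placement uniformly at random, independently of the randomness of the method. Since $\frac12Z^{p_{m,S}}<N$, we may assume that the method makes exactly $N-1$ queries $x_1,\dots,x_{N-1}$, and we denote its output by $x_N$.

Consider an auxiliary run in which the $l$-th query is answered by the above rule, except that $t(x_l)$ is computed as if $x_l(G)\le\zeta$ held for all cells of rank at least $l$. The value so computed is at most $l$, and the $l$-th answer depends only on $x_l$ and on the positions of the cells of rank at most $l$. By induction, in this run $x_l$ depends only on the randomness of the method and on the positions of the cells of rank less than $l$.

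Conditionally on these, the coordinates of any cell $G$ of rank at least $l$ form a uniformly random subset of the unused coordinates, of which there are at least $d-D$. Since $x_l\ge0$ and $\mathbf 1^\top x_l=B$, we get $\E\,x_l(G)\le B/(d-D)$. There are at most $D$ cells. By Markov's inequality and a union bound, the event
\[
x_l(G)\le\zeta\quad\text{for all }l\le N\text{ and all cells }G\text{ of rank at least }l
\]
fails with probability at most $NDB/((d-D)\zeta)$. Choose $d\ge2B$ so large that this is at most $\rho$.

On this event, induction on $l$ shows that the auxiliary run coincides with the true run. Lemma~\ref{lem:gap} then gives $g(x_N)\ge\tau+\xi/3$. By averaging, there is a fixed placement for which this inequality holds with probability at least $1-\rho$ over the randomness of the method.

\emph{Rescaling.} With $a=\Delta/\sqrt{2B}$, replace $C$ by $aC$ and $f$ by $f(\cdot/a)$, and transform the oracle accordingly. Values, gaps and error levels are unchanged. The diameter becomes $\Delta$, and the Lipschitz constant of the gradient becomes $L_0/a^2=L$.
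\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:stairs}}]
For fixed $K>m$, Theorem~\ref{thm:upper} has $R=\bigO(\kappa)$, so $\overline p(K)\le p_m$. For fixed $K<m+1/S$, Theorem~\ref{thm:lower} has $Z=\Theta(\kappa)$ and applies for all large $\kappa$. Choose $\rho$ so that $(1-\rho)(\tau+\xi/3)>\tau$. Since $g\ge0$, the expected gap then exceeds $\tau$, and hence $\underline p(K)\ge p_{m,S}$.

The case $S=1$ gives the displayed bounds. Letting $S\to\infty$ gives the limit as $K\downarrow m$. For $m\ge2$, both exponents are at least $p_{m-1,1}$ to the left of $m$ and at most $p_m$ to its right, and
\[
p_{m-1,1}-p_m=\frac1{3\cdot2^{m-1}-2}-\frac1{4\cdot2^{m-1}-2}>0 .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:loglog}}]
For the first claim, take $m=\lceil\log_2\log_2\kappa\rceil\le K-1$. Then $\varepsilon\ge\tau/(2(m+1)^2)$ and $\delta+\varepsilon\le\tau$, so $R\le4(m+1)^4\kappa$. Also $p_m-\frac12\le2^{-m}\le1/\log_2\kappa$, so $\kappa^{p_m}\le2\sqrt\kappa$. Theorem~\ref{thm:upper} gives the bound.

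For the second claim, take $m=\lceil K\rceil$ and $S=1$. Then $\xi\ge\delta$, so $Z\ge\kappa/(10^4(m+1)^5)$, while $2^m\le2(\log_2\kappa)^{1-c}$. Theorem~\ref{thm:lower} therefore applies for large $\kappa$, with $\rho$ chosen as in the previous proof, and it gives
\[
\mathcal N_K(\kappa)\ge\tfrac12Z^{\frac12+\frac1{3\cdot2^m}}\ge\sqrt\kappa\,\exp\bigl(\Omega((\log\kappa)^c)\bigr).\qedhere
\]
\end{proof}

\end{document}
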